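\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\ALG}{\mathit{ALG}}
\newcommand{\INT}{\mathit{INT}}
\newcommand{\A}{\mathcal{A}}

\title{From Throughput Maximization to Interval Selection\\ by Random Start Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interval selection is throughput maximization without slack. We show that the slack can often be discarded without looking at the other jobs. Independently send each job to a random one of $m$ identical machines, and fix its start to be the earliest, the latest or a uniformly random feasible time, with probabilities $\frac18$, $\frac18$ and $\frac34$. Suppose heavier jobs have at least the \emph{density} (weight per unit of processing time) of lighter ones, as in unweighted, C-Benevolent, D-Benevolent and equal-length instances. Then the resulting interval instances retain, in expectation, at least $\frac1{47}$ of the optimal non-preemptive throughput.

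We use this reduction to determine the optimal randomized competitive ratio, up to absolute constant factors, for every weight function. The function is known to the algorithm and the adversary is oblivious. The ratio is $\Theta(1/h)$, where $h$ is the length of the longest sequence of job types along which weight at least doubles and density at least halves. It has this order for real-time interval selection, for real-time throughput with restarting or with revoking, and even for throughput with revoking when jobs arrive in any order and start times are fixed on arrival. Thus slack never costs a randomized algorithm more than a constant factor in these models. We give a similar classification for scheduling without preemption under any fixed positive amount of proportional advance notice.
\end{abstract}

\section{Introduction}\label{sec:intro}

In the Weighted Throughput Maximization problem, a job $J_j=(r_j,p_j,d_j,w_j)$ has a release time $r_j$, a processing time $p_j>0$, a deadline $d_j$ and a weight $w_j>0$. Its \emph{slack} is $s_j=d_j-r_j-p_j\ge0$, its \emph{window} is $[r_j,d_j)$, and its \emph{density} is $\delta_j=w_j/p_j$. A \emph{placement} of the job is an interval $[\sigma,\sigma+p_j)$ inside its window. A feasible schedule gives some of the jobs a placement and one of $m$ identical machines, so that placements on the same machine are disjoint. Instances are finite, and $\OPT$ is the largest weight of a feasible schedule. None of our constants depends on $m$, and the reader may take $m=1$. When every slack is zero, the problem is called interval selection.

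In the \emph{real-time} model a job becomes known at its release time. A job that is interrupted may be run again from its beginning if we allow \emph{restarting}, and is lost if we only allow \emph{revoking}. In the \emph{online} model with revoking, jobs arrive in an arbitrary order. An arriving job must be rejected or given a machine and a placement. This reservation may later be cancelled, in which case the job is lost, but it may never be moved. The reservations must always form a feasible schedule, and the algorithm earns the weight of those that remain at the end.

Borodin, He and Mottu \cite{BHM} ask how much of the theory of interval selection carries over to jobs with slack. For deterministic algorithms the answer depends on the weights and the model. For example, unweighted real-time interval selection with revoking can be solved optimally, while they show that no constant ratio is possible once jobs have slack. We show that for randomized algorithms there is a single answer for all weight functions, and that it comes from a reduction that removes the slack of each job separately.

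\medskip
\begin{definition}\label{def:ben}
For $\kappa\ge1$, an instance is \emph{$\kappa$-benevolent} if $w_i>w_j$ implies $\delta_i\ge\delta_j/\kappa$.
\end{definition}

\medskip
\begin{definition}\label{def:h}
The \emph{type} of a job is the pair $(p,w)$. A \emph{class} is a nonempty set $S$ of types, and an $S$-instance uses only types in $S$. We let $h(S)$ be the supremum of the lengths of sequences in $S$ in which each type has at least twice the weight and at most half the density of the previous one. We define $g(S)$ in the same way, with ``twice the processing time'' in place of ``twice the weight''.
\end{definition}

A weight function $f$ is the class $\{(p,f(p)):p>0\}$. Unit weights and proportional weights have $h=1$, the function $1+p$ has $h=2$, and $\sqrt p$ has $h=\infty$. We read $1/\infty$ as $0$. Algorithms know the class $S$, and the adversary is oblivious. Our results are as follows.

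\begin{itemize}
\item We give a rule that fixes the machine and start time of a job at random, using only that job's own data. On $\kappa$-benevolent instances the resulting interval instances retain at least $\frac1{34+13\kappa}$ of $\OPT$ in expectation, and on unweighted instances at least $\frac1{26}$ (Theorem~\ref{thm:main}). On one machine, a rule of this kind with constant loss exists for a class $S$ exactly when $h(S)$ is finite (Theorem~\ref{thm:oblivious}).

\item For every class $S$, the optimal randomized competitive ratio is $\Theta(1/h(S))$ for each of four problems: real-time interval selection with revoking, real-time throughput with restarting, real-time throughput with revoking, and online throughput with revoking (Corollary~\ref{cor:all}). The hidden constants are absolute. For unweighted online throughput with revoking we obtain the ratio $\frac1{104}$.

\item Suppose each job is announced at least $tp_j$ before its release and no preemption is allowed. For every fixed $t>0$ and every class $S$, the optimal randomized ratio is $\Theta(1/g(S))$, with or without slack, where the constants depend only on $t$ (Theorems~\ref{thm:notice} and~\ref{thm:noticeneg}). For C-Benevolent weights and $0<t\le1$ we obtain ratio $\Omega(t)$, which is optimal for the worst such function.
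\end{itemize}

The reduction is not tied to a model of computation. For unweighted throughput on one machine with integer data, it also gives a constant-factor estimate of $\OPT$ in one pass with polylogarithmic space, and a constant approximation under insertions and deletions with logarithmic update time (Corollary~\ref{cor:stream}).

\section{Related Work}\label{sec:related}

{\bf Competitive ratios are at most $1$ throughout.} An algorithm is $\rho$-competitive if $\E[\ALG]\ge\rho\cdot\OPT$ on every instance.

{\bf Interval Selection}

In the real-time model with revoking, Faigle and Nawijn \cite{FN} solve the unweighted problem optimally. Woeginger \cite{Woe} obtains the deterministic ratio $\frac14$ in three weighted cases: C-Benevolent weights ($w=f(p)$ with $f$ strictly increasing and convex, and $f(0)=0$), D-Benevolent weights ($f$ non-increasing for $p>0$), and equal lengths with arbitrary weights. Fung, Poon and Zheng \cite{FPZ} obtain $\frac12$ in these cases with one random bit. All three kinds of instance are $1$-benevolent. In the first, heavier jobs are longer and $f(p)/p$ is non-decreasing. In the other two, heavier jobs are no longer than lighter ones.

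Canetti and Irani \cite{CI} show that no constant randomized ratio is possible for arbitrary weights. Theirs is the closest predecessor of Theorem~\ref{thm:neg}. Their bounds are in terms of the ranges of the weights and lengths, whereas ours is tight for each individual class. Lipton and Tomkins \cite{LT} study randomized interval selection without preemption.

In the online model, no deterministic algorithm with revoking has a constant ratio even for unweighted intervals \cite{Garay,BK}. Randomized algorithms with constant ratios are due to Adler and Azar \cite{AA} and to Emek, Halld\'orsson and Ros\'en \cite{EHR}. We borrow from the latter the idea of colouring a set of stored intervals and keeping a random colour, and we apply it to the streaming algorithm of Cabello and P\'erez-Lantero \cite{CP}. Compton, Mitrovi\'c and Rubinfeld \cite{CMR} reduce interval selection on $m$ machines to one machine by choosing machines at random, and analyze a greedy algorithm while revealing these choices one by one. We use both ideas. We also use the classify and randomly select method \cite{ABFR,LT}.

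{\bf Throughput Maximization}

For unweighted jobs in real time, the optimal deterministic ratio with restarting is $\frac12$ \cite{HPW}. He \cite{He} shows that no constant is possible with revoking, and asks whether randomization helps. The December 2026 version of \cite{BHM} gives the following deterministic ratios on one machine. With revoking, the optimal ratio is $\frac1{k+1}$ for unweighted jobs with $k$ processing times, and $\frac14$ is achievable for C-Benevolent weights and for equal lengths. With restarting, $\frac15$ is achievable for D-Benevolent weights. Zhou and Li \cite{ZL} obtain sharper results when all slacks are equal. Kalyanasundaram and Pruhs \cite{KP} give a constant randomized ratio for unweighted jobs that may be resumed, a model in which the offline optimum is different. The authors of \cite{BHM} know of no work on throughput with slack in the online model, and we know of no earlier constant ratio there for arbitrary processing times.

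Advance notice was introduced in \cite{Mottu,BHM}. Deterministically, any $t>0$ gives a constant ratio for proportional weights. For general C-Benevolent weights and for equal lengths, a constant ratio is possible when $t\ge1$ and impossible when $t<1$ \cite{BHM}.

Offline algorithms often choose start times by rounding a linear program for the whole instance \cite{BGNS,COR}. Our distribution depends on a single job. In this respect it is closer to the Average Rate heuristic for speed scaling \cite{YDS}, which spreads each job evenly over its window.

\section{Benevolent Throughput with Random Start Times}\label{sec:place}

The reduction is the following algorithm, applied independently to every job.

\begin{algorithm}[H]
\caption{\textsc{Place}, applied to a job $J_j$}
\begin{algorithmic}[1]
\State Choose one of the $m$ machines uniformly at random
\State Independently, let $\sigma_j$ be $r_j$ with probability $\frac18$, $r_j+s_j$ with probability $\frac18$, and uniform in $[r_j,r_j+s_j]$ with probability $\frac34$
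\State Send the interval $[\sigma_j,\sigma_j+p_j)$, with weight $w_j$, to the chosen machine
\end{algorithmic}
\end{algorithm}

This produces $m$ single-machine instances of interval selection. Let $\INT$ be the sum of their optimal values. Solutions to these instances together form a feasible schedule of the jobs, so $\INT\le\OPT$.

To bound $\INT$ from below, we select intervals greedily and show that the selected intervals are unlikely to block most of the jobs of an optimal schedule, unless they already have a large weight. We need two geometric facts. We write $|\cdot|$ for length, $\#$ for cardinality, and $w(I)$ and $\delta(I)$ for the weight and density of an interval $I$.

\medskip
\begin{observation}\label{obs:cover}
Every finite family of bounded intervals has a subfamily with the same union that splits into two families of pairwise disjoint intervals. Hence, if $|E\cap V|\ge\gamma|V|$ for a measurable set $E$, some $\gamma>0$ and every member $V$, then the union of the family has length at most $2|E|/\gamma$.
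\end{observation}

\begin{proof}
This is the standard covering argument on the line. Take a minimal subfamily with the same union, and order it from left to right. If two members that are not consecutive met, any member between them would be redundant. So the odd members are pairwise disjoint, as are the even members. Each of these two families has total length at most $|E|/\gamma$.
\end{proof}

For a finite set $P$ of points, a \emph{cell} of $P$ is the interval between two consecutive points. The next lemma counts jobs of all lengths at once, with no loss for the number of different lengths.

\medskip
\begin{lemma}\label{lem:count}
Let $\mathcal K$ be a set of jobs with pairwise disjoint placements $O_j$, and let $\gamma>0$. Suppose that each $O_j$ lies in a bounded interval $V_j$ of which at least a $\gamma$ fraction is covered by cells of $P$ of length at most $2p_j$. Then $\#\mathcal K\le(4/\gamma)\,\#P$.
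\end{lemma}

\begin{proof}
Fix $\lambda>0$. Apply Observation~\ref{obs:cover} to the intervals $V_j$ with $p_j\le\lambda$, taking for $E$ the union of the cells $C$ of length at most $2\lambda$. As the $O_j$ are disjoint,
\[
\sum_{j:\,p_j\le\lambda}p_j\;\le\;\frac2\gamma\sum_{C:\,|C|\le2\lambda}|C|.
\]
Multiply by $\lambda^{-2}$ and integrate over $\lambda>0$. Each job contributes $p_j\int_{p_j}^\infty\lambda^{-2}\,d\lambda=1$ to the left side. Each cell contributes $\frac2\gamma|C|\int_{|C|/2}^\infty\lambda^{-2}\,d\lambda=\frac4\gamma$ to the right side. There are at most $\#P$ cells.
\end{proof}

\begin{lemma}\label{lem:block}
Fix a feasible single-machine schedule with placements $O_j$, and a finite family $\A$ of weighted half-open intervals of total weight $w(\A)$. For each job $J_j$ of the schedule, designate some members of $\A$ as its \emph{blockers}, and suppose every blocker $I$ of $J_j$ satisfies
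\[
w(I)\ge w_j\qquad\text{and}\qquad\delta(I)\ge\delta_j/\kappa .
\]
Let $q_j$ be the probability that a placement of $J_j$ drawn as in \textsc{Place} meets none of its blockers. Then
\[
\sum_{j:\,q_j<1/8}w_j\;\le\;(26+13\kappa)\,w(\A).
\]
If all weights are $1$ and no blocker of $J_j$ is longer than $p_j$, the bound improves to $18\,w(\A)$.
\end{lemma}

\begin{proof}
Let $B_j$ be the union of the blockers of $J_j$. We divide the jobs with $q_j<\frac18$ into three groups.

\emph{Group A: jobs for which $O_j$ meets $B_j$.}
Charge such a job to a blocker $I$ that $O_j$ meets. Of the jobs charged to $I$, at most one extends beyond $I$ on the left and at most one on the right, and each has weight at most $w(I)$. The others lie inside $I$ and have density at most $\kappa\delta(I)$, so together they weigh at most $\kappa w(I)$. Group A therefore weighs at most $(2+\kappa)w(\A)$.

Now consider a job with $q_j<\frac18$ that is not in Group A. Its earliest and latest placements both meet $B_j$, and in particular $s_j>0$. The set of feasible start times whose placements avoid $B_j$ has measure less than $s_j/6$, since $\frac34\cdot\frac16=\frac18$.

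The earliest placement contains a point of $B_j$. This point is less than $r_j+p_j$ and is not in $O_j$, so it lies to the left of $O_j$. Similarly, the latest placement contains a point of $B_j$ that is at least $d_j-p_j$ and lies to the right of $O_j$. Let $V_j$ be the smallest interval containing $B_j\cap[r_j,d_j)$. Then
\[
O_j\subseteq V_j\subseteq[r_j,d_j)\qquad\text{and}\qquad |V_j|\ge s_j-p_j .
\]
Call the components of $V_j\setminus B_j$ \emph{gaps}. Both ends of a gap are endpoints of blockers of $J_j$. A gap is \emph{short} if its length is at most $2p_j$, and \emph{long} otherwise.

We claim that long gaps cover at most half of $V_j$. A long gap $G$ supplies unblocked start times of measure $|G|-p_j\ge|G|/2$, so the long gaps have total length at most $s_j/3$. If there is a long gap at all, then $p_j\le|V_j|/2$, and so $s_j\le\frac32|V_j|$. This proves the claim. Hence $B_j$ and the short gaps together cover at least half of $V_j$, and the job belongs to one of the next two groups.

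\emph{Group B: jobs for which $B_j$ covers at least $\frac16$ of $V_j$.}
Fix $x>0$. If $\delta_j>x$, every blocker $I$ of $J_j$ has $\kappa\delta(I)>x$. By Observation~\ref{obs:cover},
\[
\sum_{j\in\text{Group B}:\ \delta_j>x}p_j\;\le\;12\sum_{I\in\A:\ \kappa\delta(I)>x}|I| .
\]
Integrating over $x>0$ shows that Group B weighs at most $12\kappa\,w(\A)$.

\emph{Group C: jobs for which short gaps cover at least $\frac13$ of $V_j$.}
Fix $x>0$, and let $P_x$ be the set of endpoints of the members of $\A$ with weight greater than $x$. If $w_j>x$, each short gap of $J_j$ has both ends in $P_x$, so it is made up of cells of $P_x$ of length at most $2p_j$. By Lemma~\ref{lem:count},
\[
\#\{j\in\text{Group C}:w_j>x\}\;\le\;12\,\#P_x\;\le\;24\,\#\{I\in\A:w(I)>x\}.
\]
Integrating over $x>0$ shows that Group C weighs at most $24\,w(\A)$. The three bounds add up to $(26+13\kappa)w(\A)$.

Finally, suppose all weights are $1$ and no blocker of $J_j$ is longer than $p_j$. A job of Group A that lies inside its blocker then fills it, so each member of $\A$ is charged at most twice. For every other job with $q_j<\frac18$, both the blockers and the short gaps are made up of cells of length at most $2p_j$ of the set of all endpoints of $\A$. Lemma~\ref{lem:count} with $\gamma=\frac12$ shows that there are at most $16\,\#\A$ such jobs.
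\end{proof}

\begin{theorem}\label{thm:main}
On every $\kappa$-benevolent instance with any number of identical machines,
\[
\E[\INT]\;\ge\;\frac{\OPT}{34+13\kappa}.
\]
In particular, $\E[\INT]\ge\OPT/47$ on C-Benevolent, D-Benevolent and equal-length instances. On unweighted instances, $\E[\INT]\ge\OPT/26$.
\end{theorem}

\begin{proof}
Removing jobs cannot increase $\INT$, so we keep only the jobs of a fixed optimal schedule. Order them by non-increasing weight, breaking ties by non-decreasing processing time. If $J_i$ precedes $J_j$, then $w_i\ge w_j$ and $\delta_i\ge\delta_j/\kappa$.

Reveal the choices of \textsc{Place} in this order. Accept an interval if it is sent to machine $1$ and meets no interval accepted earlier. Let $\A$ be the final family of accepted intervals, let the blockers of $J_j$ be those accepted before its turn, and define $q_j$ as in Lemma~\ref{lem:block}. Given the earlier choices, $J_j$ is accepted with probability $q_j/m$. Therefore
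\[
m\,\E[w(\A)]=\E\Big[\sum_jw_jq_j\Big].
\]
For every outcome, Lemma~\ref{lem:block} applies to $\A$ and each of the $m$ machines of the optimal schedule. It gives
\[
\sum_jw_jq_j\;\ge\;\tfrac18\big(\OPT-m(26+13\kappa)\,w(\A)\big).
\]
Taking expectations and rearranging, $(34+13\kappa)\,m\,\E[w(\A)]\ge\OPT$. The family $\A$ is a feasible selection on machine $1$, so $\E[\INT]\ge m\,\E[w(\A)]$ by symmetry. On unweighted instances the last part of Lemma~\ref{lem:block} applies, and the constant is $8+18=26$.
\end{proof}

\begin{remark}
A uniformly random start time alone does not suffice. Let $m=1$ and $n\ge2$. For $1\le j\le n$, take an unweighted job with window $[-n^j,n^j)$ and processing time $n^j-n^{j-1}$. The placements $[n^{j-1},n^j)$ show that $\OPT=n$. A uniform placement avoids the point $0$ with probability $\frac2{n+1}$, so the expected optimum of the placed jobs is less than $3$. The two extreme placements alone fail on $n$ unit jobs with window $[0,n)$.
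\end{remark}

\medskip
\begin{corollary}\label{cor:stream}
Consider unweighted jobs on one machine, with integer data in $\{0,\dots,T\}$.
\begin{enumerate}
\item A one-pass algorithm using $O(\log^6T)$ words can output a number that lies in $[\OPT/60,\OPT]$ with probability at least $\frac23$.
\item Under any fixed sequence of insertions and deletions with at most $n$ jobs present, a schedule of expected size at least $\OPT/27$ can be maintained with $O(\log n)$ worst-case time per update and per query about a job.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply \textsc{Place} to each arriving job and round its start time down. Placements stay in their windows and disjoint placements stay disjoint. So the optimum $X$ of the rounded intervals satisfies $X\le\OPT$ and $\E[X]\ge\OPT/26$. Replacing $[a,b)$ by $[2a+1,2b]$ gives closed intervals with the same conflicts.

Cabello and P\'erez-Lantero \cite{CP} give a one-pass algorithm for intervals with endpoints in $\{1,\dots,N\}$ that uses $O(\varepsilon^{-5}\log^6N)$ words and, with probability at least $\frac23$, returns a number between $\frac{1-\varepsilon}2X$ and $X$. We take $\varepsilon=\frac1{10}$. Since $\Pr[X\ge\OPT/27]\ge\frac1{26}-\frac1{27}$, it suffices to use a constant number of independent copies of \textsc{Place}, take the median of a constant number of estimates for each, and return the largest median.

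Compton, Mitrovi\'c and Rubinfeld \cite[Theorem 1]{CMR} maintain a selection of size at least $X/(1+\varepsilon)$ with worst-case update time $O(\varepsilon^{-1}\log n)$ and query time $O(\log n)$. We take $\varepsilon=\frac1{26}$.
\end{proof}

\section{Arbitrary Weights with Random Start Times}\label{sec:general}

We now show that $h(S)$ governs how much is lost by discarding the slack. The first step is Mirsky's decomposition of a partial order into antichains \cite{Mirsky}.

\medskip
\begin{lemma}\label{lem:parts}
A class $S$ with $h(S)$ finite can be partitioned into $4h(S)$ parts with the following property. If an instance uses only one part and its weights are rounded down to powers of $2$, then it is $4$-benevolent and its distinct weights differ by factors of at least $16$.
\end{lemma}

\begin{proof}
Let the \emph{level} of a type be the length of the longest sequence, as in the definition of $h(S)$, that ends at it. Partition $S$ by level and by $\lfloor\log_2w\rfloor\bmod4$. Suppose that two jobs in the same part have rounded weights $\hat w_i>\hat w_j$. Then $\hat w_i\ge16\hat w_j$, so $w_i\ge2w_j$. Their levels are equal, so $\delta_i>\delta_j/2$. Hence $\hat w_i/p_i>\delta_i/2>\delta_j/4\ge\hat w_j/(4p_j)$.
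\end{proof}

Call a rule for fixing start times \emph{oblivious} if the distribution of each job's start time depends only on that job and on $S$.

\medskip
\begin{theorem}\label{thm:oblivious}
On every $S$-instance, \textsc{Place} satisfies $\E[\INT]\ge\OPT/(688\,h(S))$. Conversely, let $m=1$ and let $k$ be a positive integer with $k\lceil\log_2(8k)\rceil\le h(S)$. Then every oblivious rule has $\E[\INT]\le\frac4k\OPT$ on some nonempty $S$-instance.
\end{theorem}

\begin{proof}
For the first claim, some part in Lemma~\ref{lem:parts} has optimum at least $\OPT/(8h(S))$ after rounding. Theorem~\ref{thm:main} with $\kappa=4$ loses a further factor of $86$.

For the second claim, let $M=8k$. By taking every $\lceil\log_2M\rceil$-th member of a sequence from Definition~\ref{def:h}, we obtain types $1,\dots,k$ with $w_i\ge Mw_{i-1}$ and $\delta_i\le\delta_{i-1}/M$. We build random gadgets $G_i$, each occupying an interval of length $2p_i$ that we take to be $[0,2p_i)$.

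The gadget $G_1$ consists of two consecutive jobs of type $1$ with no slack, which we call \emph{leaves}. For $i\ge2$, let $N_i=\lceil w_i/(2w_{i-1})\rceil$ and choose $u$ uniformly in $[p_i/4,3p_i/4]$. The gadget $G_i$ has one job of type $i$ with window $[0,2p_i)$, and two \emph{clusters}. Each cluster consists of $N_i$ consecutive independent copies of $G_{i-1}$. One cluster ends at $u$ and the other begins at $u+p_i$. They fit in the gadget, since each has length
\[
e_i=2N_ip_{i-1}\le\frac{2w_i}{w_{i-1}}\,p_{i-1}=2p_i\frac{\delta_i}{\delta_{i-1}}\le\frac{2p_i}M\le\frac{p_i}4 .
\]
By induction, the leaves of each cluster weigh at least $w_i$, and so those of $G_i$ weigh at least $2w_i$.

We have $w_i\le2N_iw_{i-1}\le(1+2/M)w_i$ and $(1+2/M)^k\le e^{1/4}$. So in $G_k$ the jobs of each type $i\ge2$ have total weight in $[w_k,e^{1/4}w_k]$, and the leaves have total weight in $[2w_k,2e^{1/4}w_k]$. All jobs can be scheduled by starting each non-leaf job at its own $u$. Thus $\OPT\ge kw_k$.

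Call a job of type $i\ge2$ \emph{lucky} if the rule starts it within distance $e_i$ of its $u$. Its start time is independent of $u$, so this has probability at most $2e_i/(p_i/2)\le1/k$. If it is not lucky, its start lies in $[0,u-e_i]$ or in $[u+e_i,p_i]$. Its placement then contains a whole cluster, and hence contains leaves of at least its own weight. In a set of disjoint placements, the leaves and the unlucky jobs therefore weigh no more than all the leaves together. Averaged over the random instance,
\[
\E[\INT]\le2e^{1/4}w_k+\tfrac1k\cdot k\,e^{1/4}w_k<4w_k,
\]
and some fixed instance satisfies the same bound.
\end{proof}

\section{Online and Real-Time Throughput with Revoking}\label{sec:revoke}

\subsection{A Positive Result for the Online Model}

By the reduction, it remains to handle weighted intervals that arrive in any order on one machine. We begin with the partition of Cabello and P\'erez-Lantero \cite{CP}, to which we add colours.

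\medskip
\begin{lemma}\label{lem:zones}
There is a deterministic procedure that reads intervals in any order and maintains a partition of the line into half-open \emph{zones}, together with a set of \emph{stored} intervals, each permanently red or blue, such that after every arrival:
\begin{enumerate}
\item the intervals seen so far that lie in any one zone have a common point;
\item every stored interval lies in a zone, and every zone contains either one stored interval or two of different colours;
\item every stored interval has been stored ever since it arrived.
\end{enumerate}
\end{lemma}

\begin{proof}
Among the intervals seen so far that lie in a zone $Z$, let $L(Z)$ have the smallest right endpoint and let $R(Z)$ have the largest left endpoint. Break ties in favour of shorter intervals, and then of earlier arrivals. We store exactly these intervals. After the first arrival, the only zone is the whole line.

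Let $I=[a,b)$ arrive. If it lies in no zone, nothing changes. Otherwise, suppose $I\subseteq Z$. Let $z$ be the right endpoint of $L(Z)$ and $y$ the left endpoint of $R(Z)$, so that $y<z$.

\textbf{Case 1: $a<z$ and $b>y$.} The intervals in $Z$ still have a common point. The new $L(Z)$ and $R(Z)$ are among the old ones and $I$. If $I$ is stored, at most one other interval is stored in $Z$, and we give $I$ a colour that is not in use there.

\textbf{Case 2: $a\ge z$.} Cut $Z$ at $z$. Every old interval in $Z$ begins before $z$, so $I$ is the only interval in the right part. We store it with either colour. All intervals in the left part end exactly at $z$. By the tie-breaking rule, the old $L(Z)$ is both $L$ and $R$ for that part.

\textbf{Case 3: $b\le y$.} Cut $Z$ at $y$ and argue symmetrically.
\end{proof}

\begin{algorithm}[H]
\caption{\textsc{Zones}, for weighted intervals on one machine}
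\begin{algorithmic}[1]
\State Choose red or blue with a fair coin
\State For each weight $x$, run the procedure of Lemma~\ref{lem:zones} on all arriving intervals of weight $x$
\State Hold an interval as long as it is stored, has the chosen colour, and meets no heavier interval seen so far
\end{algorithmic}
\end{algorithm}

The held intervals are pairwise disjoint. This follows from Lemma~\ref{lem:zones} for equal weights, and from line 3 for different weights. An interval that fails the test in line 3 never passes it again. So \textsc{Zones} is an online algorithm with revoking.

\medskip
\begin{lemma}\label{lem:interval}
\textsc{Zones} is $\frac1{10+20\kappa}$-competitive on $\kappa$-benevolent interval instances whose distinct weights differ by factors of at least $16$. It is $\frac14$-competitive on unweighted interval instances.
\end{lemma}

\begin{proof}
In the unweighted case, suppose there are $z$ zones at the end. A feasible selection has at most one interval inside each zone and one across each boundary, so $\OPT\le2z-1$. Also $\E[\ALG]\ge z/2$.

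In the weighted case, $x$ and $y$ range over the weights in the input. Let $U_x$ be the union of all input intervals heavier than $x$, and let $k_x$ be its number of components. Call an interval of weight $x$ \emph{exposed} if it is not contained in $U_x$. Let $n_x$ be the largest number of pairwise disjoint exposed intervals of weight $x$. Let $b_x$ be the number of final zones for weight $x$ that are disjoint from $U_x$. Put $N=\sum_xxn_x$ and $B=\sum_xxb_x$. Each zone counted by $b_x$ yields a held interval with probability at least $\frac12$, so $\E[\ALG]\ge B/2$. It suffices to show that $N\le5B$ and $\OPT\le(1+2\kappa)N$.

A heaviest interval in a component of $U_x$ meets no heavier interval, so it is exposed. Hence $k_x\le\sum_{y>x}n_y$, and
\[
\sum_xxk_x\le\sum_yn_y\sum_{x<y}x\le\frac N{15}.
\]
An exposed interval of weight $x$ meets a zone for weight $x$ that is not contained in $U_x$. Such a zone is either disjoint from $U_x$ or has a boundary point of $U_x$ in its interior, so there are at most $b_x+2k_x$ of them. A zone meets at most three pairwise disjoint intervals of weight $x$, namely one inside it and one across each end. Thus $n_x\le3(b_x+2k_x)$. Summing gives $N\le3B+\frac6{15}N$, that is, $N\le5B$.

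The exposed intervals of an optimal solution weigh at most $N$. To bound the others, use Observation~\ref{obs:cover} to choose, for each $y$, at most $2n_y$ exposed intervals of weight $y$ that cover all exposed intervals of that weight. The chosen intervals have total weight at most $2N$. Let $J$ be an interval that is not exposed, and take any point of $J$. A heaviest interval containing that point is exposed and is heavier than $J$. So the point lies in a chosen interval $I$ heavier than $J$, and $\delta(J)\le\kappa\delta(I)$. Integrating over time, the intervals of the optimal solution that are not exposed weigh at most $2\kappa N$.
\end{proof}

\begin{theorem}\label{thm:online}
There is an absolute constant $c>0$ such that, for every class $S$ with $h(S)$ finite and any number of identical machines, online throughput with revoking has a randomized $c/h(S)$-competitive algorithm on $S$-instances. On unweighted instances there is a randomized $\frac1{104}$-competitive algorithm.
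\end{theorem}

\begin{proof}
Choose one of the parts in Lemma~\ref{lem:parts} uniformly at random, and reject all jobs outside it. Round the remaining weights down to powers of $2$. The expected optimum is now at least $\OPT/(8h(S))$. Apply \textsc{Place} to each job as it arrives, and run \textsc{Zones} on each machine. The input to \textsc{Zones} is independent of its coin. By Theorem~\ref{thm:main} and Lemma~\ref{lem:interval} with $\kappa=4$, we may take $c=1/(8\cdot86\cdot90)$. For unweighted jobs we omit the choice of a part and the rounding, and obtain $\frac1{26}\cdot\frac14$.
\end{proof}

When $h(S)=1$, all types have level $1$ and the algorithm does not depend on $S$. A single algorithm therefore has a constant ratio on all C-Benevolent, D-Benevolent and equal-length instances.

\subsection{A Negative Result for Real-Time Interval Selection}

\begin{theorem}\label{thm:neg}
For every class $S$ and any number of identical machines, no randomized algorithm for real-time interval selection with revoking has a competitive ratio greater than $3/h(S)$ on $S$-instances.
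\end{theorem}

\begin{proof}
Take types $1,\dots,k$ in $S$ with $w_{i+1}\ge2w_i$ and $\delta_{i+1}\le\delta_i/2$. Their processing times increase. Let $Y_1,\dots,Y_n$ be independent with $\Pr[Y_\nu=i]=\beta/w_i$, where $\beta$ is the normalizing constant. Put $T_1=0$ and $T_{\nu+1}=T_\nu+p_{Y_\nu}$. At each time $T_\nu$ with $\nu\le n$, release $m$ intervals of each type. An offline schedule can take the $m$ intervals of type $Y_\nu$ in every round $\nu$, so $\E[\OPT]\ge mnk\beta$.

We credit the algorithm at rate $\delta(I)$ while it processes an interval $I$, so that a completed interval has been credited its full weight. In $[T_\nu,T_{\nu+1})$ we only need to credit the at most $m$ intervals that are being processed at time $T_\nu$, since no other interval running in that period can be completed. They are chosen independently of $Y_\nu$. The expected credit in this round for one of type $i$ is at most
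\[
\sum_{j=1}^k\frac\beta{w_j}\,\delta_i\min(p_i,p_j)
=\beta\Big(\sum_{j\ge i}\frac{w_i}{w_j}+\sum_{j<i}\frac{\delta_i}{\delta_j}\Big)\le3\beta .
\]
At most $mw_k$ is credited after $T_{n+1}$. Hence $\E[\ALG]\le3mn\beta+mw_k$. Letting $n\to\infty$ bounds the ratio by $3/k$, for every finite $k\le h(S)$.
\end{proof}

\begin{corollary}\label{cor:all}
For every class $S$ and any number of identical machines, the optimal randomized competitive ratio on $S$-instances lies between $c/h(S)$ and $3/h(S)$ for each of the following problems:
\begin{enumerate}
\item online throughput with revoking;
\item real-time throughput with revoking;
\item real-time throughput with restarting;
\item real-time interval selection with revoking.
\end{enumerate}
\end{corollary}

\begin{proof}
An algorithm for each problem gives an equally good algorithm for the next. Only the first step needs an argument. Give each job to the online algorithm at its release time, and let each machine process whichever job currently has a reservation containing the present time. A reservation held at the end has been held since the job's release, so that job is completed. A cancelled job is never run again. Now apply Theorems~\ref{thm:online} and~\ref{thm:neg}.
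\end{proof}

\section{Advance Notice}\label{sec:notice}

Following \cite{Mottu,BHM}, an instance has \emph{$t$-advance-notice} if each job $J_j$ becomes known by time $r_j-tp_j$. In this section a job that is started must be run to completion.

\subsection{An Algorithm without Preemption}

\begin{theorem}\label{thm:notice}
For every $t>0$, every class $S$ with $g(S)$ finite and any number of identical machines, there is a randomized algorithm without preemption whose competitive ratio on $S$-instances with $t$-advance-notice is at least
\[
\frac{\min(t,1)}{3840\,g(S)} .
\]
\end{theorem}

\begin{proof}
We may assume $t\le1$. Define levels as in Lemma~\ref{lem:parts}, now using the sequences that define $g(S)$. Partition $S$ by level and by the parity of $\lfloor\log_2p\rfloor$, and keep one of the $2g(S)$ parts uniformly at random. Within this part,
\begin{equation}\label{eq:long}
p_i\ge2p_j\quad\Longrightarrow\quad\delta_i>\delta_j/2 .
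\end{equation}
The remaining instance is $2$-benevolent. Indeed, if $w_i>w_j$, then either \eqref{eq:long} applies, or $p_i<2p_j$ and $\delta_i>\delta_j/2$ directly. Apply \textsc{Place} to each job when it is announced. The resulting intervals still have $t$-advance-notice, and by Theorem~\ref{thm:main} we lose a factor of at most $60$. It remains to obtain ratio $t/32$ for the intervals on one machine.

For each integer $i$, partition the line into half-open \emph{blocks} of rank $i$ and length $4\cdot2^i$. Shift the partition of rank $0$ uniformly at random. Obtain lower ranks by halving. Obtain each higher rank by pairing consecutive blocks in one of the two possible ways, chosen by a fair coin. The partitions are nested, and each has a uniformly random shift.

An interval with length in $[2^i,2^{i+1})$ is \emph{assigned} to the block $[a,a+4\cdot2^i)$ if it starts in $[a,a+t2^i)$. Each interval is assigned with probability $t/4$. An assigned interval lies inside its block and is announced before that block begins. Call a block \emph{occupied} if some interval is assigned to it.

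In each maximal occupied block, the algorithm runs the densest interval assigned to that block. These blocks are disjoint. When a block begins, the algorithm knows every interval assigned to it or to a block containing it, so this rule can be followed without preemption.

Every assigned interval $J$ lies in a maximal occupied block $Q$. Let $I$ be the interval run in $Q$. If $J$ is assigned to $Q$, then $\delta(J)\le\delta(I)$. Otherwise its rank is smaller by at least $2$, so $|I|\ge2|J|$ and \eqref{eq:long} gives $\delta(J)<2\delta(I)$. As $|Q|\le4|I|$, any disjoint assigned intervals in $Q$ weigh at most $2\delta(I)|Q|\le8w(I)$. The algorithm thus earns at least $\frac18$ of the weight of the assigned intervals of an optimal selection. In expectation this is $t/32$ of the optimum.
\end{proof}

C-Benevolent functions and classes with a single length have $g=1$, and then the algorithm does not need to know the class. So with randomization every $t>0$ gives a constant ratio in these cases, where deterministic algorithms need $t\ge1$ \cite{BHM}.

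\subsection{Negative Results for Advance Notice}

\begin{theorem}\label{thm:noticeneg}
Consider randomized algorithms without preemption, on any number of identical machines, for interval instances with $t$-advance-notice, where $t>0$.
\begin{enumerate}
\item For every class $S$, the competitive ratio on $S$-instances is at most $2\lceil\log_2(2t+4)\rceil/g(S)$.
\item For the C-Benevolent function $f(p)=2^p-1$ and every positive integer $k<\frac1{2t}$, the competitive ratio is at most $2/k$. In particular, it is $O(t)$.
\end{enumerate}
\end{theorem}

\begin{proof}
In both constructions, every interval is released in $m$ copies.

For the first claim, let $\ell=\lceil\log_2(2t+4)\rceil$, and take a sequence of any finite length $g\le g(S)$ from Definition~\ref{def:h}. Keeping every $\ell$-th member and reversing the order gives $k\ge g/\ell$ types with $p_i\ge(2t+4)p_{i+1}$ and $\delta_{i+1}\ge4\delta_i$. We show that the ratio is at most $2/k$.

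We define a tree of intervals. The root has type $1$, is announced at time $0$ and starts at $tp_1$. A node $[r,r+p_i)$ of type $i<k$ has
\[
N_i=\lfloor p_i/p_{i+1}-t-1\rfloor\ge\frac{p_i}{2p_{i+1}}
\]
consecutive children of type $i+1$, the first starting at $r+(t+1)p_{i+1}$. They lie inside their parent. The node also has an independent coin that succeeds with probability $w_i/(N_iw_{i+1})\le2\delta_i/\delta_{i+1}\le\frac12$. The root is present in the input. If a node is present and its coin succeeds, its children are present and are announced at time $r+p_{i+1}$. This gives them $t$-advance-notice.

The tree has $n_i=N_1\cdots N_{i-1}$ nodes of type $i$, each present with probability $w_1/(n_iw_i)$. So the present nodes of each type have expected total weight $w_1$. The present nodes that have no present children are pairwise disjoint. Hence $\E[\OPT]\ge mkw_1/2$.

Let $x_I$ be the expected number of copies of $I$ that the algorithm starts, given that $I$ is present. The algorithm makes this decision before the coins of $I$ and its descendants have affected any announcement. So $x_I$ is unchanged if we condition further on some leaf below $I$ being present. The nodes on a path from the root to a leaf have a common point, and therefore $\sum x_I\le m$ along each such path. Averaging over the paths,
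\[
\E[\ALG]=w_1\sum_{i=1}^k\frac1{n_i}\sum_{I\text{ of type }i}x_I\le mw_1 .
\]

For the second claim, let $I_i=[i,2i+k)$ for $1\le i\le k$, and announce $I_i$ at time $i-t(k+i)>i-1$. All these intervals contain the point $k$, and their weights satisfy $w_{i+1}\ge2w_i$. Let $x_i$ be the expected number of copies of $I_i$ started, so that $\sum_ix_i\le m$. The decisions on $I_1,\dots,I_j$ are made before $I_{j+1}$ is announced. Since the input may stop after $I_j$, a ratio $\rho$ requires $\rho mw_j\le\sum_{i\le j}x_iw_i$. Dividing by $w_j$ and summing over $j$ gives $\rho mk\le2\sum_ix_i\le2m$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have shown that benevolent throughput instances can be turned into interval instances, one job at a time, at a constant loss. As a result, for every class of weights, neither slack, nor the inability to restart, nor an arbitrary arrival order changes the optimal randomized ratio by more than a constant factor. Randomization is needed for this conclusion, by the deterministic results of \cite{BHM,He}.

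We have not tried to optimize the constants. What is the best fraction of $\OPT$ that an oblivious rule can retain on unweighted instances? For a general class on one machine, Theorem~\ref{thm:oblivious} places this fraction between $\Omega(1/h)$ and $O(\log(2h)/h)$, and we do not know its exact order.

Our algorithms use fresh randomness for every job. Is a constant number of random bits enough for unweighted throughput in the online model? Finally, our positive results compare with the non-preemptive optimum. Is $\Theta(1/h(S))$ also the optimal randomized ratio for every class when both the algorithm and the optimum may resume jobs?

\end{document}
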